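# REVERSE MAXIMUM FLOW PROBLEM UNDER THE WEIGHTED SUM-TYPE HAMMING DISTANCE: A RANDOMIZED $O(\sqrt n\,m^{\varepsilon})$-APPROXIMATION FOR ARBITRARY CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a directed network with $n$ nodes and $m$ arcs, the reverse maximum flow problem under the weighted sum-type Hamming distance asks for a lightest set of arcs whose enlargement, within given bounds, admits a flow of prescribed value. It is also known as fixed cost flow and as single-pair capacitated network design. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with approximation ratio $O(\min\{\sqrt n,k\}\,m^{\varepsilon})$, where $k$ is the number of arcs modified by an optimal solution. Without parallel arcs, this gives the ratio $O(n^{1/2+\varepsilon})$. The data are arbitrary nonnegative integers written in binary, and the ratio does not depend on their size. The bound $O(\sqrt n\,m^\varepsilon)$ extends to all separable nondecreasing costs of integral modifications, including capacitated fixed-charge flow.

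**Mathematics Subject Classification.** 90C35, 90B10, 68W25.

*Keywords and phrases:* Maximum flow problem, reverse problem, Hamming distance, network design, approximation algorithm.

## 1. Introduction

In a reverse optimization problem, parameters are changed as cheaply as possible until the optimal value reaches a target. For the maximum flow problem, the parameters are the capacities and the target is a flow value $v^0$. The difficulty depends on how the change is measured.

- Under the Manhattan and Euclidean distances, the problem is a linear or a convex quadratic flow problem.
- Under the bottleneck-type Hamming distance, a threshold search solves it.
- Under the Chebyshev distance, Tayyebi, Mohammadi and Kazemi [14] solved it in strongly polynomial time, and proposed the study of other distances.
- Under the sum-type Hamming distance, it is strongly NP-hard [12].

The last case is the single-pair capacitated network design problem. Krumke et al. [12] gave a $v^0$-approximation. For undirected capacitated network design, Goemans et al. [10] obtained the ratio $O(\min\{m,R\})$, where $R$ is the largest requirement. Carr et al. [4] obtained one plus the largest size of a bond, which can be of order $n^2$.

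On the negative side, the directed single-pair problem has no $2^{\log^{1-\delta}n}$-approximation, for any fixed $\delta>0$, unless NP has quasi-polynomial algorithms [5, 7]. Its cut relaxation has integrality gap $\Omega(n)$ even with knapsack-cover inequalities [5]. Both [5] and [11] point out the lack of an $o(m)$-approximation even in very restricted settings. The closest positive result is that of Hajiaghayi et al. [11]. It concerns an undirected variant in which the purchased edges must be connected, and its ratio is polylogarithmic in $n$ and logarithmic in the total requirement.

### 1.1. Our contribution

We allow parallel arcs and assume that no node is isolated.

**Theorem 1.1.** *Fix $\varepsilon>0$. There is a randomized polynomial-time algorithm which, given a feasible directed instance of the reverse maximum flow problem under the weighted sum-type Hamming distance, with nonnegative integer data in binary, returns with probability at least $1/2$ a feasible solution of cost*
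$$O\big(\min\{\sqrt n,\,k\}\;m^{\varepsilon}\big)\cdot \mathrm{OPT}.$$
*Here $k$ is the number of arcs modified by an optimal solution.*

No capacity is violated, and the full value $v^0$ is reached. To our knowledge, no ratio $O(n^{1-\delta})$ with constant $\delta>0$ has been published for this problem.

The proof has two parts. The first finds an augmentation whose cost per unit of flow is within about $km^\varepsilon$ of that of the optimum. Repeating it would lose a factor $\log v^0$, which can exceed $n$. The second part removes this factor, so that the guarantee is independent of the numbers, as the operation count is in [14]. The missing flow is halved in each phase, but only about $k$ phases are paid for in full. All other phases share one random sample of about $k$ nodes.

Several known ideas are used. Our firm pairs are a form of the abundant arcs of strongly polynomial flow algorithms [13]. The separation of priced arcs from capacitated arcs appears in [11]. The recursive rounding is in the spirit of [9]. Multiplicative weights with random thresholds come from online covering (see [2]), and we apply them to inequalities of Wolsey's type [15]. The shared sample is drawn as in min-wise hashing [3].

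Section 2 collects tools. Section 3 formulates the problem and reduces it to a normal form. Section 4 treats one augmentation, and Section 5 presents the full algorithm. Section 6 concludes.

## 2. Preliminaries

Consider a network with source $s$, sink $t$, target $v^0$ and capacities $z_e\in\mathbb Z_+\cup\{\infty\}$. An $st$-cut $[S,\bar S]$ is *deficient* if its capacity is below $v^0$. Let $D(z)$ be the largest shortfall of a cut, or $0$ if no cut is deficient.

A pair $(a,b)$ is *firm* if no deficient cut has $a\in S$ and $b\in\bar S$. Firmness is transitive, survives any increase of $z$, and can be tested by a minimum cut computation. Two nodes are *tied* if they form a firm pair in both orders. The equivalence classes of this relation are the *classes* of $z$.

A *pseudoflow* is a finite vector $0\le f\le z$, integral unless stated otherwise. The excess $\mathrm{ex}_f(i)$ is the inflow minus the outflow at $i$, increased by $v^0$ at $s$ and decreased by $v^0$ at $t$. A negative excess is a *deficit*. Put
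$$E_K(f)=\sum_{i\in K}\mathrm{ex}_f(i)^+,\qquad E(f)=E_V(f).$$
The total deficit also equals $E(f)$. Changing one entry of $f$ by $\eta$ changes $E(f)$ by at most $\eta$. We use flow decomposition and the integrality of minimum cost flows freely [1].

**Lemma 2.1.**

(a) *If $f$ is a possibly fractional pseudoflow and a residual arc $(a,b)$ has residual capacity at least $E(f)$, then $(a,b)$ is firm.*

(b) *For every pseudoflow $f$, we have $E(f)\ge D(z)$, and one can compute a pseudoflow $f'$ with $E(f')=D(z)$ and $\|f'-f\|_\infty\le E(f)$.*

(c) *If $F^i$ is a flow of value $\theta$ from $a_{i-1}$ to $a_i$ for $i=1,\dots,r$, then the capacities $\max_iF^i$ admit a flow of value $\theta$ from $a_0$ to $a_r$.*

*Proof.* The shortfall of an $st$-cut equals $\mathrm{ex}_f(S)$ minus the residual capacity leaving $S$. This gives (a) and $E(f)\ge D(z)$. For the rest of (b), send an acyclic maximum flow from the excesses to the deficits. If excess remains, the nodes reachable from it form a cut with shortfall $E(f')$. For (c), a cut separating $a_0$ from $a_r$ separates some $a_{i-1}$ from $a_i$. □

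The *join* of several partitions is their finest common coarsening.

**Lemma 2.2.** *Let $b_1,\dots,b_N$ be reals with $\sum_i|b_i|=1$. Let $\Pi$ be a random partition of $\{1,\dots,N\}$ that always satisfies $\sum_{C\in\Pi}|b(C)|\le 1/2$. If $\ell\ge 8\log_2N$, then some fixed pair of distinct elements lies, with probability at least $1/2$, in one part of the join of $\ell$ independent copies of $\Pi$.*

*Proof.* Inside the parts of $\Pi$, match positive mass fractionally with negative mass. This gives a matching of total weight at least $1/4$ in which $i$ has load at most $|b_i|$.

Let $P_j$ be the join of the first $j$ copies, with $P_0$ the partition into singletons. Let $\mathcal H_j\in[0,\log_2N]$ be its entropy under the distribution $|b|$. Suppose that a pair matched by copy $j+1$ is separated by $P_j$. Then the mass of the part containing one of its two elements at least doubles. Hence $\mathcal H_j-\mathcal H_{j+1}$ is at least the weight of the matched pairs separated by $P_j$.

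If the lemma were false, every pair would be separated by every $P_j$, $j\le \ell$, with probability above $1/2$. By independence, each expected decrease would exceed $1/8$, a contradiction. □

We also need two published results.

**Theorem 2.3** (Frank and Tardos [8])**.** *Given $y\in\mathbb Q^d$ and a positive integer $N$, one can find in polynomial time $\bar y\in\mathbb Z^d$ with $\|\bar y\|_\infty\le2^{4d^3}N^{d(d+2)}$ such that $y\cdot b$ and $\bar y\cdot b$ have the same sign for all $b\in\mathbb Z^d$ with $\|b\|_1<N$.*

**Theorem 2.4** (Charikar et al. [6])**.** *Fix an integer $J\ge2$. Given a digraph with nonnegative costs, a root, a set of target nodes and an integer $N$, one can find in polynomial time an out-tree that reaches at least $N$ targets, if one exists, at $O(N^{1/J})$ times the minimum cost.*

## 3. Problem statement

We are given a network $G(V,A,\mathbf u)$, bounds $p_e$, weights $w_e$ and a target $v^0$. The problem is

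$$\begin{aligned}\min\ &\sum_{e:\ \hat u_e\ne u_e}w_e\\ \text{s.t. }&G(V,A,\hat{\mathbf u})\text{ has an }st\text{-flow of value }v^0,\\ &u_e\le\hat u_e\le u_e+p_e\quad\forall e\in A.\end{aligned}\tag{3.1}$$

We reduce it to a *gate network*, which has three kinds of arcs.

- An *ordinary arc* has a fixed integral capacity and is free.
- A *gate* has capacity $0$. Opening it costs $c_e$ and makes its capacity infinite.
- A *meter* has capacity $0$. Each added unit of capacity costs $\gamma_e>0$.

A *purchase* opens some gates and adds integral capacities to meters. For a gate network $(V,A)$, put
$$M=\max\{600,\ |A|+|V|^2+2,\ \lceil\log_2v^0\rceil+1\}.$$

**Theorem 3.1.** *Fix $\varepsilon>0$. Let a gate network and a number $B>0$ be given. Suppose that some purchase of cost at most $B$ opens at most $k$ gates, where $k\ge1$, and admits a flow of value $v^0$. Then a randomized polynomial-time algorithm, which need not know $k$, finds with probability at least $1/2$ a purchase of cost $O(kM^\varepsilon)B$ that admits such a flow.*

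*Proof of Theorem 1.1 from Theorem 3.1.* Enlarge all arcs of weight $0$, and stop if this suffices. Apply Theorem 2.3 to $(\mathbf u,\mathbf p,v^0)$ with $N=2m+2$. This preserves every cut inequality for every set of fully enlarged arcs, and makes $\log v^0$ polynomial in $m$. By trying powers of two, assume that $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. Runs that get stuck or exceed the time bound are abandoned.

Keep every arc $e=(a,b)$ as an ordinary arc of capacity $u_e$. If $p_e>0$, add a node $v_e$, an ordinary arc $(v_e,b)$ of capacity $p_e$, and an arc $(a,v_e)$. Then $M=m^{O(1)}$. Making every $(a,v_e)$ a gate of cost $w_e$ gives the ratio $O(km^\varepsilon)$, after rescaling $\varepsilon$.

For the other bound, call $e$ *cheap* if $w_e\le B/\sqrt n$. For cheap $e$, make $(a,v_e)$ a meter with $\gamma_e=w_e/p_e$ instead. An optimal solution now uses at most $\sqrt n$ gates, so Theorem 3.1 gives a flow of cost $O(\sqrt n\,m^\varepsilon)B$.

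Let $y_e$ be its flow through $v_e$. While the cheap arcs with $0<y_e<p_e$ contain an undirected cycle, push flow around it, in a direction that does not raise the cost, until a bound is reached. At most $n-1$ such arcs remain. Paying for them in full adds at most $\sqrt n\,B$. □

**Corollary 3.2.** *The ratio $O(\sqrt n\,m^\varepsilon)$ also holds for the objective $\sum_e\varphi_e(\hat u_e-u_e)$ over integral $\hat{\mathbf u}$, where each $\varphi_e$ is rational-valued, nondecreasing and computable in polynomial time, and $\varphi_e(0)=0$.*

*Proof.* The case $\mathrm{OPT}=0$ is detected by making all free increases. Otherwise guess $B$ as before. For $0\le i\le\lceil\log_2m\rceil$, let $P_{e,i}\le p_e$ be the largest increase of cost at most $2^iB/m$, and let $P_{e,-1}=0$. Replace the option of enlarging $e$ by parallel arcs with initial capacity $0$, bounds $P_{e,i}-P_{e,i-1}$ and weights $2^iB/m$.

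An increase of cost $\varphi\le B$ is covered by an initial run of these arcs, of weight at most $4\varphi+2B/m$. Conversely, a set of them with largest index $i$ is covered by the increase $P_{e,i}$, which costs at most the weight of the set. Apply Theorem 1.1. □

Fixed-charge flow is the case $\mathbf u=0$ and $\varphi_e(y)=w_e+\gamma_ey$ for $y>0$.

It remains to prove Theorem 3.1. Fix an integer $J\ge\max\{2,2/\varepsilon\}$ and put
$$q=\lceil M^{1/J}\rceil,\qquad L=\lceil\log_2M\rceil+1,\qquad \ell=C_0L,$$
where $C_0$ is a large integer depending on $J$. The notation $\tilde O$ hides factors $L^{O(J)}$. *With high probability* means with failure probability at most $M^{-c}$, where $c$ can be made as large as needed by the choice of $C_0$.

## 4. A single augmentation

An *auxiliary network* has at most $M$ nodes and $4M$ arcs. Its arcs are free arcs with capacities in $\mathbb Z_+\cup\{\infty\}$, and uncapacitated gates and meters. It has a source $\sigma$ and a sink $\tau$, which meet no gate. The cost of a flow $F$ is the cost of the gates it uses plus its meter cost $\sum\gamma_eF_e$. A *road* is a gate or a free arc of infinite capacity; in the latter case $c_e=0$.

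**Proposition 4.1.** *Let an auxiliary network and an integer $\delta\ge1$ be given. Suppose that there are a set $\Gamma$ of gates, a set $K_0$ of nodes other than $\sigma,\tau$, and numbers $\beta,h$, all unknown to the algorithm, such that:*

1. *some $\sigma\tau$-flow of value at least $\delta/2$ uses only gates of $\Gamma$, and its meter cost plus $c(\Gamma)$ is at most $\beta$;*
2. *$K_0$ is strongly connected by roads inside it that are free or belong to $\Gamma$;*
3. *at most $h$ end nodes of gates of $\Gamma$ lie outside $K_0$.*

*Then one can find in polynomial time, with high probability, an integral $\sigma\tau$-flow of value $\theta\ge\delta/\tilde O(M)$ and cost $\tilde O(q)(h+1)\beta\,\theta/\delta$.*

The fact that the nodes of $K_0$ are not counted in $h$ will be essential in Section 5.

Given $\theta_0>0$, put $\theta_j=\theta_0q^{-j}$. For $0\le j\le J$ we define polytopes $Q_j(a,b)$ of pairs $(g,c)$, where $g$ is a load vector on the arcs of finite capacity and $c$ is a cost.

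The polytope $Q_J(a,b)$ consists of the loads and costs of the feasible gate-free $ab$-flows of value $\theta_J$ with all entries at most $\theta_J$.

For $j<J$, consider the multigraph formed by the roads and by one *hop* for every ordered pair of distinct nodes. Let $y\le1$ be a unit $ab$-flow in it. For each hop $(a',b')$ in its support, choose $P_{a'b'}\in Q_{j+1}(a',b')$. The polytope $Q_j(a,b)$ consists of all points
$$(g,c)=q\Big(\sum_{\text{hops}}y_{a'b'}P_{a'b'}+\sum_{\text{roads}}y_e\,(0,c_e)\Big)\tag{4.1}$$
in which $g$ respects the capacities. Taking the products $y_{a'b'}P_{a'b'}$ as variables and homogenizing their constraints gives a linear description of size $M^{O(J)}$.

**Lemma 4.2.** *From a solution of this description representing $(g,c)\in Q_j(a,b)$, one can sample a feasible $ab$-flow with expected load at most $g$ and expected cost at most $c$, whose value is $\theta_j/\ell^{J-j}$ with high probability.*

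*Proof.* The case $j=J$ is clear. For $j<J$, sample a path from a decomposition of $y$, and sample flows for its hops recursively. Send the same amount along its roads, and combine these flows by Lemma 2.1(c). The result is feasible. Its expected load and cost are at most $g/q$ and $c/q$.

Add $q$ independent flows of this kind and divide by $\ell$. On an arc of finite capacity, each summand is at most the capacity, and so is the expected sum. By Chernoff's bound, the scaled sum violates this capacity with probability at most $2^{-\ell}$.

If a violation occurs here or in a recursive call, return the zero flow. This preserves the bounds on the expectations. There are $M^{O(J)}$ calls, so a union bound finishes the proof. □

**Lemma 4.3.** *Let $\mathcal T$ be an in-tree of roads with root $r$, and let $S\ni\sigma$ be a node set disjoint from it. Suppose that a feasible $\sigma r$-flow of value $\phi$ and cost at most $\beta$ is a sum of weighted paths with an acyclic union. Suppose that every path follows $\mathcal T$ after first meeting it, and that every gate used has both ends in $S\cup\mathcal T$. If $\theta_0=\phi/(4|S|)$, then $Q_0(\sigma,r)$ has a point of cost at most $10Jq|S|\beta\,\theta_0/\phi$.*

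*Proof.* We mark nodes on the paths, at levels $J,J-1,\dots,1$. The marks of a level divide a path into *segments*. A segment is *plain* if it is a single road. The other segments will be grouped into *bundles*. A bundle of level $j$ consists of segments with common ends and has total weight at least $\theta_j$.

At level $J$, mark all nodes of $S\cup\mathcal T$. A segment that is not plain is then gate-free and starts in $S$. Group these segments by their ends. While a nonempty group has weight below $\theta_J$, delete its paths. This loses weight at most $|S|M\theta_J\le|S|\theta_0$. The remaining groups are the bundles of level $J$.

For $1\le j<J$, take the paths that survived level $j+1$ and mark $\sigma$ on them. Process the other nodes $a$ in topological order. For each path on which $a$ was marked at level $j+1$, let $b$ be the preceding mark of level $j$.

- If the part from $b$ to $a$ is a single road, mark $a$.
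- Group the other paths by $b$. If a group has weight at least $\theta_j$, mark $a$ on its paths and make their segments from $b$ to $a$ a bundle.
- If a group is lighter, leave $a$ unmarked. When $a=r$, its paths do not survive level $j$, but they stay in the bundles they have already joined.

By induction, once a node of $\mathcal T$ is marked on a path, so are all later nodes. Thus every group has $b\in S$, and a node loses its mark at level $j$ on paths of weight at most $|S|\theta_j$. Since $q\ge2$, there are two consequences.

First, the paths surviving level $1$ have weight at least $\phi-2|S|\theta_0=\phi/2\ge\theta_0$. These whole paths form the single bundle of level $0$.

Second, for $j<J$, any given gate lies inside bundles of level $j$ on paths of weight at most $4|S|\theta_j$. For $j\ge1$, this holds because one of its ends must have lost its mark at some level $i\ge j$. For $j=0$, it holds because $\phi=4|S|\theta_0$.

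We now assign to each bundle $\mathcal B$, of weight $w(\mathcal B)$, a vector $\hat P(\mathcal B)$ of load and cost per unit of flow. At level $J$, it is the weighted average of the loads and costs of unit flows along its segments. At level $j<J$, split each segment into segments of level $j+1$. Give a plain one $e$ the vector $(0,c_e/\theta_{j+1})$, and give any other the vector of its bundle. Sum along the segment and take the weighted average over $\mathcal B$.

Write $(G_j,C_j)=\sum w(\mathcal B)\hat P(\mathcal B)$, where the sum is over the bundles of level $j$. Each segment of level $j+1$ is used at most once at level $j$. Therefore
$$G_j\le G_{j+1},\qquad C_j\le C_{j+1}+4|S|q\beta .$$
Moreover, $G_J$ respects the capacities and $C_J\le\beta$.

Since $w(\mathcal B)\ge\theta_j$, the load of $\theta_j\hat P(\mathcal B)$ is at most $G_j$ and so respects the capacities. By induction and (4.1), this point lies in the polytope $Q_j$ of the ends of $\mathcal B$. At level $0$, its cost is at most $(1+4J|S|q)\beta\cdot 2\theta_0/\phi$. □

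*Proof of Proposition 4.1.* Make the flow acyclic and decompose it into paths. Put $\phi=\delta/4$. Let $S$ consist of $\sigma$ and the ends of $\Gamma$ outside $K_0$.

If paths of weight $\phi$ avoid $K_0$, Lemma 4.3 applies with $\mathcal T=\{\tau\}$. Otherwise, paths of weight $\phi$ meet $K_0$. Choose $r\in K_0$ and a spanning in-tree of $K_0$ from condition 2. Cut these paths at their first node in $K_0$ and continue them along the tree. Lemma 4.3 then applies to $(\sigma,r)$. Symmetrically, it applies to $(\tau,r)$ in the reversed network.

The algorithm tries all values of $|S|$ and $r$, solves the linear programs and rounds them by Lemma 4.2. In the second case it combines the two flows by Lemma 2.1(c). It repeats this $\ell$ times and keeps the nonzero flow of least cost per unit. Markov's inequality gives the stated bounds for a fractional flow of value $\theta$.

Finally, keep its gates and compute a minimum cost flow of value $\max\{1,\lfloor\theta\rfloor\}$. This at most doubles the cost per unit. For $\theta<1$, we use that the minimum meter cost is linear on $[0,1]$, as the capacities are integral. □

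## 5. Reverse problem under the weighted sum-type Hamming distance

Add to the gate network one arc of capacity $0$, called a *link*, for each ordered pair of distinct nodes. An *open* link has infinite capacity. A *state* is a capacity vector, at least the initial one, in which the link of every firm pair is open. We write $z\oplus Y$ for the state obtained by adding the capacities $Y$ to $z$ and then opening the links of all firm pairs. This operation is monotone in $z$ and $Y$.

Links opened in this way do not help. Indeed, suppose that a cut is deficient for a sequence of purchases when links are ignored. By induction it is deficient throughout, and no link leaving it is ever opened. It therefore suffices to reach, by purchases, a state with $D=0$.

Let $\rho_z(a,b)$ be the distance from $a$ to $b$ plus the distance from $b$ to $a$, where gates have length $c_e$, open links have length $0$, and other arcs are not allowed. In any state that is at least $z$, we can tie $a$ and $b$ at cost at most $\rho_z(a,b)$.

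For the analysis only, fix an integral flow $f^*$ of value $v^0$ admitted by the purchase assumed in Theorem 3.1. The ends of the gates it uses are the *terminals*; there are at most $2k$. Let $H_z$ consist of these gates and the open links of $z$. Its strong components are the *components* of $z$. Each has $\rho_z$-diameter at most $2B$, and a component without terminals is a class.

For $z\le z'$, choose in each component of $z'$ a component of $z$ with the most terminals. Let $h(z,z')$ be the number of terminals outside the chosen ones. This number is nondecreasing in $z'$. For every terminal that it counts, the number of terminals in its component at least doubles. Hence, along any increasing sequence of states,
$$\sum_i h(z_i,z_{i+1})\le2kL.\tag{5.1}$$

The algorithm maintains a state $z$, a set $Z$ of nodes called *roots*, and node weights $x$. A terminal is *rooted* if its component contains a root. The algorithm works in phases, each of which at least halves $D(z)$. So there are at most $M$ phases.

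Fix a phase that starts in the state $z$. Write $D=D(z)>0$ and $\kappa_i=M^{7(i-L-2)}$. For a node set $K$, let
$$\mu(K)=\sum\gamma_e\min\{f^*_e,\,2MD\},$$
where the sum is over the meters inside $K$ with $f_e^*>\kappa_0D$. Put $\mu=\mu(V)\le B$. A meter has $\kappa_0D<f_e^*\le2MD$ in $O(L^2)$ phases, and afterwards its terms decrease geometrically. Therefore
$$\sum_{\text{phases}}\mu=O(L^2)B.\tag{5.2}$$

We also use the following estimate. Suppose that a quantity $\delta\le2MD$ is repeatedly decreased by amounts $\theta\le\delta$, but only while $\delta>\kappa_0D$. Then
$$\sum\theta/\delta\le1+\ln(2M/\kappa_0)=O(L^2).\tag{5.3}$$

### 5.1. Refining a purchase

A purchase $Y$ that almost removes the shortfall reveals information about $f^*$. The next procedure uses it to construct another such purchase $Y'$. It also constructs a tentative state $z'$ and a tentative root set $Z'$. Nothing is actually bought yet.

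For a pseudoflow $f$ of $z+Y'$, let $R(f)$ consist of its residual arcs, which are free, together with uncapacitated copies of all gates and meters. To *attach* a node set $C$ is to add arcs from $\sigma$ to its nodes with positive excess, and from its nodes with a deficit to $\tau$, with these amounts as capacities. An integral $\sigma\tau$-flow of value $\theta$ then describes a purchase, of the same cost, that allows $E(f)$ to be lowered by $\theta$.

To *separate the roots* is to repeat the following while possible: take two roots of $Z'$ with $\rho_{z'}\le4B$, tie them in $z'$, and discard one. Afterwards the balls
$$U_r=\{a:\rho_{z'}(r,a)\le2B\},\qquad r\in Z',$$
are disjoint, and $U_r$ contains the component of $r$ in $z'$.

**Algorithm 5.1.** Refining a purchase.

*Input:* An integer $\alpha=\lfloor\kappa_iD\rfloor$ with $0\le i\le L$, and a purchase $Y$ with $D(z\oplus Y)\le\alpha$. Put $\nu=12M^4\alpha$, $\omega=2M\nu$ and $\zeta=24M\omega$. Note that $\zeta\le M^7\alpha\le D/M^7$.

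*Step 1.* Obtain $z'$ from $z$ by adding $Y$ twice and a *reserve* of $\lfloor B/(M\gamma_e)\rfloor$ on every meter. Set $Z'=Z$ and $Y'=0$. Starting from a pseudoflow of $z$ with total excess $D$, use Lemma 2.1(b) to find a pseudoflow $f^1$ of $z\oplus Y$ with $E(f^1)\le\alpha$. Set $f=\min\{f^1,z\}$.

The classes of $z'$ at this moment are called *cells*. For a cell $C$, take the least cost of a gate-free flow in $R(f)$, inside $C$ and with $C$ attached, that lowers $E_C(f)$ to at most $\nu$. Its *penalty* is the minimum of this cost and $17B$. A cell is *covered* if it is tied to a root in the current $z'$. Let $\Psi$ be the total penalty of the uncovered cells.

*Step 2.* Repeat the following.

- (a) Separate the roots. If $\Psi\le B/M$, go to Step 3.
- (b) Try to halve $\Psi$ by the procedure of Lemma 5.3. On success, add its purchase to $z'$ and return to (a).
- (c) If $\Psi\le16B$, go to Step 3. Otherwise *sample roots*: draw $\ell$ uncovered cells independently, in proportion to their penalties, and add a node of each to $Z'$.

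*Step 3.* Freeze the value $\Psi$. In every uncovered cell, augment $f$ by the flow that defines its penalty. Add these purchases, of total cost $\Psi$, to $Y'$ and $z'$. Separate the roots. Denote the current $z',f,Y'$ by $z^\circ,f^\circ,Y^\circ$.

*Step 4.* While $E(f)>\zeta$, do the following. For each root $r$ whose class $C$ in $z'$ has $\delta_r:=E_C(f)\ge E(f)/(4M)$, apply Proposition 4.1 to $R(f)$ with $C$ attached and $\delta=\delta_r$. Among the returned flows, take one of least cost per unit. Augment $f$ by it, add its purchase to $Y'$ and $z'$, and separate the roots.

Step 2 terminates, because each sampling covers a cell and (b) succeeds $O(L)$ times.

**Lemma 5.2.** *At any time after Step 1, we have $E(f)\le2MD$. Moreover, let $K$ be a component of $z'$. Then $R(f)$, with $K$ attached, has an integral flow inside $K$ of value at least $E_K(f)-\nu$. This flow uses only gates of $f^*$ and has meter cost at most $\mu(K)$.*

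*Proof.* In Step 1 we have $0\le f^1-f\le D$, so $E(f)\le\alpha+MD\le2MD$. Later $E(f)$ only decreases.

If $f^1_e-z_e>\alpha$, then $f^1$ has residual capacity above $\alpha$ in both directions of $e$ in $z'$. For meters, this is the reason for adding $Y$ twice. By Lemma 2.1(a), such an arc lies inside a cell. Consequently
$$\sum_{C\text{ class of }z'}\mathrm{ex}_f(C)^+\le\alpha':=2M\alpha .\tag{5.4}$$
Every later augmentation starts and ends in one class, and classes only merge. Thus (5.4) persists.

By using links inside classes, turn $f$ into a pseudoflow $g$ of $z'$ with $E(g)\le\alpha'$. It does not use the reserve. Decompose $f^*-g$ conformally into paths of total value at most $\alpha'$ and at most $M$ cycles.

Consider a cycle of value above $M\alpha'$. A meter that it traverses forwards has $B/\gamma_e\ge f^*_e>M\alpha'$, so its reserve is at least $\alpha'$. Hence each step of the cycle is a gate of $f^*$ or has residual capacity at least $\alpha'$. By Lemma 2.1(a), the cycle lies in one component. It follows that
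$$|f_e-f_e^*|\le\alpha'+M^2\alpha'\le\eta:=4M^3\alpha$$
on every arc between different components.

Define $\tilde f=f$ on these arcs. On the other arcs put $\tilde f=f^*$, except that meters with $f^*_e\le\eta$ receive $0$. Then $\|\tilde f-f^*\|_\infty\le\eta$, so $E(\tilde f)\le M\eta$.

Inside $K$, the vector $\tilde f-f$ is a flow in $R(f)$ with net outflow $\mathrm{ex}_f(i)-\mathrm{ex}_{\tilde f}(i)$ at each node $i$. Its paths have total value at least $E_K(f)-M\eta$. Trimming them to respect the excesses and deficits of $f$ loses at most $2M\eta$ more, and $3M\eta=\nu$.

The remaining paths have total value at most $2MD$. They use only meters with $f_e^*>\eta$, and for these $f_e^*\ge\alpha+1>\kappa_0D$. This gives the bound $\mu(K)$. □

**Lemma 5.3.** *Step 2(b) can be implemented in polynomial time so that a success costs $O(q)B$. If it fails and $\Psi>16\mu$, then sampling roots makes an unrooted terminal rooted in $z'$, with high probability.*

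*Proof.* Keep only the gates and open links that lie inside a ball $U_r$, and add a super-root joined to all roots at cost $0$. Attach $\lfloor8M\pi/\Psi\rfloor$ target leaves to each uncovered cell of penalty $\pi$. Use Theorem 2.4 to reach $6M$ leaves, once in this graph and once with the gates and links reversed. Declare success if both trees cost at most $B$ times the guarantee of that theorem.

Each tree then reaches cells of total penalty at least $3\Psi/4$. A cell reached by both is tied to the root of its ball. So $\Psi$ is at least halved.

If the uncovered cells in components containing roots have total penalty at least $7\Psi/8$, they carry at least $6M$ leaves. In that case $H_{z'}$ contains suitable trees of cost at most $B$. Failure therefore means that components without roots hold penalty at least $\Psi/8$.

A component without terminals is a union of cells that were themselves components at the end of Step 1. By Lemma 5.2, all such cells together have penalty at most $\mu<\Psi/16$. Thus each sample hits a component containing an unrooted terminal with probability at least $1/16$. □

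After Step 3, the total excess outside the classes of the roots is at most $M\nu$. By (5.4) for the cells, the total deficit there is at most $M\nu+2M\alpha\le\omega$.

Let $K_r$ be the component of a root $r$; it contains no other root. Trimming the flow of Lemma 5.2 once more gives the following statement.

> **(W)** With the class of $r$ attached, $R(f)$ has an integral flow inside $K_r$ of value at least $\delta_r-3\omega$. It uses only gates of $f^*$ and has meter cost at most $\mu(K_r)$.

**Lemma 5.4.** *With high probability, Algorithm 5.1 runs in polynomial time, and its output satisfies*
$$D(z\oplus Y')\le M^7\alpha,\qquad \mathrm{cost}(Y')\le\tilde O(q)\,(h(z,z')+1)B .$$
*The purchases leading from $z$ to $z'$ cost at most $2\,\mathrm{cost}(Y)+\mathrm{cost}(Y')+\tilde O(q)B$, plus $4B$ for each discarded root.*

*Proof.* Every root considered in Step 4 has $\delta_r\ge6\omega$, so (W) gives a flow of value at least $\delta_r/2$. Let $\beta_r$ be the cost of $f^*$ inside $K_r$. Let $K_0\subseteq K_r$ be a component of the initial state $z$ with the most terminals. The open links of $z$ are free roads of $R(f)$. Hence Proposition 4.1 applies with $\beta=\beta_r$ and $h\le h(z,z')$.

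Over the roots considered, $\sum\beta_r\le B$ and
$$\sum\delta_r\ge E(f)-\omega-E(f)/4\ge E(f)/2.$$
The chosen flow therefore costs $\tilde O(q)(h(z,z')+1)B/E(f)$ per unit. Now use (5.3), and add the cost $\Psi\le16B$ of Step 3.

Each iteration removes a fraction $1/\tilde O(M^2)$ of $E(f)$, which bounds the running time. The remaining claims follow from the stopping rule and Lemma 5.3. □

### 5.2. Trials

Suppose that a run of Algorithm 5.1 neither created nor discarded a root. We describe a second way of removing most of the excess of $f^\circ$. It ties randomly chosen nodes to the roots, and these ties can be reused in later phases.

In this subsection, $U_r$, $K_r$ and $\delta_r$ refer to $z^\circ$ and $f^\circ$. Put
$$N_r=\{a:\rho_z(r,a)\le2B\}\subseteq U_r,\qquad x_\tau=\infty .$$

A *trial* is a sequence of steps, each with a *charge*. The initial step buys $Y^\circ$ and has charge $\Psi$. Then the trial makes two passes for each root $r$. Both take place in the gate-free part of $R(f^\circ)$ inside $U_r$, with the class of $r$ attached.

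The first pass builds a flow $\psi$ from $\sigma$ to $N_r\cup\{\tau\}$, starting from zero. While $\delta:=\delta_r-3\omega-|\psi|$ exceeds $\omega$, it performs the following step.

1. For each power of two $j\le M$, let $\vartheta_j=\lceil\delta/(2Lj)\rceil$. For $a\in N_r\cup\{\tau\}$, let $\pi_j(a)$ be $\delta/\vartheta_j$ times the least meter cost of sending $\vartheta_j$ units from $\sigma$ to $a$ in the residual network of $\psi$. Reverse arcs are free.
2. Find the least finite $\pi$ for which some set $G_j=\{a:\pi_j(a)\le\pi\}$ has $x(G_j)\ge j$, and take the least such $j$. If there is none, put $\pi=\infty$ and end the trial with an infinite charge.
3. Choose $a\in G_j$ minimizing $\xi_a/x_a$, where the $\xi_a$ are independent and uniform in $[0,1]$. Send $\vartheta_j$ units to $a$ at least cost. The charge is $\pi\vartheta_j/\delta$.

The second pass is the same with all arcs reversed and with $\sigma$ and $\tau$ interchanged.

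By (5.3), a pass uses each value $j$ in $O(L^3j)$ steps. The numbers $\xi_a$ are read from a table, the *seed* of the trial. This table is indexed by the pass (first or second), by $j$, by the number of earlier uses of $j$ in that pass, and by $a$. Different roots read different entries, because the sets $N_r$ are disjoint.

Let $X$ be the total charge. The trial *succeeds* if $X\le B$. Its *output* $\hat Y$ then consists of $Y^\circ$, the meter capacities used by the passes, and open links in both directions between every chosen node of $N_r$ and $r$. The meter cost of $\hat Y$ is at most $X$. An unsuccessful trial has output $0$.

**Lemma 5.5.** *A successful trial determines a pseudoflow $\hat f$ of $z+\hat Y$ with $E(\hat f)\le D/M^7$.*

*Proof.* Fix $r$, and take as capacities the maximum of the flows of its two passes, together with the new links. A finite $\sigma\tau$-cut has all chosen nodes of $N_r$ on the side of $r$. If this is the side of $\tau$, the whole flow of the first pass crosses it. Otherwise the whole flow of the second pass does. So the excess of the class of $r$ can be lowered to at most $4\omega$.

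The balls are disjoint. Hence the total excess can be lowered to at most $\omega+4M\omega\le\zeta\le D/M^7$. □

Call the initial step *fair* if $\Psi\le\max\{16\mu,B/M\}$. Call a later step *fair* if $\pi\le2\mu(K_r)$. By (5.3), the fair steps of any trial have total charge
$$O(L^2)\mu+B/M.\tag{5.5}$$

The algorithm cannot recognize fair steps, but it can *learn* from any step, as follows.

- For the initial step, it samples roots from the cells that were uncovered at the end of Step 2.
- For a later step, let $G'_j=\{a:\pi_j(a)<\pi\}$. For each $a$ in one of these sets, it multiplies $x_a$ by $1+1/j$, where $j$ is the least index with $a\in G_j'$.

By the minimality of $\pi$, we have $x(G'_j)<j$ for all $j$. In particular, these sets contain only nodes of $V$. Learning increases $x(V)$ by at most $L$, and it never raises a weight above $2M$.

**Lemma 5.6.** *Suppose that $z$ is replaced by $z'$ and the algorithm learns from a step that is not fair. Then, with high probability, an unrooted terminal becomes rooted or the product of the terminal weights at least doubles.*

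*Proof.* For the initial step, $\Psi>B/M$ implies that Step 2 ended just after a failure of (b). So Lemma 5.3 applies.

Consider a later step, say in the first pass for $r$. Suppose that a terminal of $K_r$ lies outside the component of $r$ in $z$. Since $K_r$ contains no other root, this terminal was unrooted and becomes rooted. We may therefore assume that all terminals of $K_r$ lie in $N_r$.

Trim the flow of (W) to the value $\delta_r-3\omega$, and stop each path at its first terminal, if it has one. The resulting flow is gate-free. Subtract $\psi$ and decompose conformally. This gives integral paths of total value $\delta$ in the residual network of $\psi$. They lead from $\sigma$ to terminals of $K_r$ or to $\tau$, and they have meter cost at most $\mu(K_r)$.

Group these paths by their last node. The groups that cost at most $2\mu(K_r)/\delta$ per unit carry at least $\delta/2$. Sort their values as $\phi_1\ge\phi_2\ge\cdots$. The sum of the values is at most the sum of $j\phi_j$ over at most $L$ powers of two. Hence $\phi_j\ge\delta/(2Lj)$ for some such $j$, and $\phi_j\ge\vartheta_j$ by integrality.

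Thus $j$ of the last nodes satisfy $\pi_j(a)\le2\mu(K_r)<\pi$. They lie in $G'_j$, so they are terminals. The product of their weights grows by a factor of at least $(1+1/j)^j\ge2$. □

To reuse a seed, we must keep later states independent of it. The next lemma makes this possible: successful trials have consequences that can be predicted without seeing their seeds. A *batch* consists of $\ell$ independent trials, and its output is the sum of their outputs.

**Lemma 5.7.** *Suppose that a trial fails with probability at most $1/(100\ell)$. Let $\bar z\ge z$ be a state with $D(\bar z)>D/2$. Then some fixed pair of nodes, not tied in $\bar z$, is tied with probability at least $0.45$ after the output of a batch is added to $\bar z$.*

*Proof.* Condition on the success of all $\ell$ trials, which has probability at least $0.99$. Their pseudoflows $\hat f^1,\dots,\hat f^\ell$ remain independent and identically distributed. Put $\chi=D/M^7$, and let $\bar f_e$ be a median of the conditional distribution of $\min\{\hat f_e,z_e\}$.

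With probability at least $1-2M2^{-\ell}$, every arc has one sample of this quantity that is at least $\bar f_e$ and one that is at most $\bar f_e$. We claim that, on this event, any arc with $|\hat f^i_e-\bar f_e|>5\chi$ for some $i$ has tied ends after the batch is added.

Suppose that the ends of $e$ are not tied. Then any two values $\hat f^i_e,\hat f^j_e$ differ by less than $2\chi$. Otherwise, Lemma 2.1(a) would apply to $(\hat f^i+\hat f^j)/2$ in both directions of $e$.

Also $\hat f_e^i<z_e+3\chi$ for all $i$. Otherwise, another trial has flow above $z_e+\chi$ on $e$, and so adds more than $\chi$ to its capacity. Since outputs are added, Lemma 2.1(a) would then apply to $\hat f^i$ in both directions. These two facts give $|\hat f^i_e-\bar f_e|\le5\chi$ and prove the claim.

Let $\Pi^i$ be the partition of the classes of $\bar z$ generated by the arcs with $|\hat f^i_e-\bar f_e|>5\chi$. Comparing $\bar f$ with $\hat f^i$ on the arcs between its parts gives
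$$\sum_{P\in\Pi^i}|\mathrm{ex}_{\bar f}(P)|\le2\chi+10M\chi\le D/2 .$$

On the other hand, $\bar f$ is a pseudoflow of $\bar z$, and the source side of a deficient cut is a union of classes. Hence the sum of $|\mathrm{ex}_{\bar f}(C)|$ over the classes of $\bar z$ is at least $2D(\bar z)>D$.

Lemma 2.2 now gives two fixed classes that are joined with probability at least $1/2$. Finally, $0.99\,(1/2-2M2^{-\ell})\ge0.45$. □

### 5.3. The algorithm

Besides the simulated state $z$, the algorithm keeps a *real state*, which changes only through purchases. At the start it draws the seeds of $\ell$ *master batches*. These same seeds are used in all phases, and they never influence $z$, $Z$ or $x$. As usual, uniform random numbers can be replaced by polynomially many random bits, with negligible error.

**Algorithm 5.8.** Approximating the problem in a gate network.

Let $z$ and the real state be the initial state. Set $Z=\emptyset$ and $x_a=1/M$ for all $a\in V$. While $D=D(z)>0$, perform the following phase.

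*Step 1 (descent).* Let $Y_0$ open all gates of cost at most $B$ and add $\lfloor B/\gamma_e\rfloor$ to every meter. For $i=0,1,\dots$, run Algorithm 5.1 from $(z,Z)$ on $Y_i$, with $\alpha=\lfloor\kappa_iD\rfloor$, to obtain $Y_{i+1}$. Stop after the first run with $\mathrm{cost}(Y_i)\le\max\{B,\,2\,\mathrm{cost}(Y_{i+1})\}$. Only this last run is used below.

*Step 2 (test).* If that run created or discarded a root, go to Step 3. Otherwise run $100\ell^2$ fresh trials, each with its own independent threshold, uniform in $[0,B]$. If no total charge exceeds its threshold, go to Step 4. Otherwise take the first trial that exceeds its threshold. The step at which its accumulated charge does so is *critical*.

*Step 3 (paid phase).* Make in the real state the purchases that lead from $z$ to $z'$. Set $z=z'$ and $Z=Z'$. Learn from the critical step, if there is one. End the phase.

*Step 4 (shared phase).* Run the master batches. For each successful trial, buy its meter capacities in the real state. Also tie its chosen nodes to their roots there, unless they are already tied.

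Set $\bar z=z$. While $D(\bar z)>D/2$, run $\ell$ fresh batches and add the output of each separately to $\bar z$. Among the pairs not tied in $\bar z$, select one that becomes tied most often. Open its two links in $\bar z$, and then the links of all firm pairs. When the loop ends, set $z=\bar z$.

The purchase $Y_0$ admits $f^*$ and costs at most $MB$. So the descent stops with $i\le L$, and Lemma 5.4 supplies the input condition of each run. A paid phase leaves a shortfall of at most $\alpha\le D/2$.

*Proof of Theorem 3.1.* In a phase that runs trials, let
$$\lambda=\mathbb E\min\{1,X/B\},$$
conditionally on the simulation before the test. This is the probability that a trial exceeds its threshold. It is at least the probability that a trial fails.

Call the following events *errors*:

- a high-probability conclusion of Lemma 5.3, 5.4 or 5.6 fails;
- a phase with $\lambda>1/(100\ell)$ is shared;
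- Step 4 selects a pair that a batch ties with probability below $1/4$.

The second event has probability at most $e^{-\ell}$ in each phase. The third is unlikely by Lemma 5.7 and Hoeffding's inequality. There are at most $M$ phases and at most $M$ selected pairs. Hence, with high probability, no error occurs and the running time is polynomial. Errors do not depend on the master seeds. In the expectations below, we stop the process at the first error.

*Feasibility.* We show that, with high probability, the real state is at least $z$ after every phase. Paid phases preserve this by monotonicity.

Condition on the whole simulation. For each pair selected in a shared phase, some master batch ties it, when added to the current $\bar z$, with probability at least $1-(3/4)^\ell$. The real state contains $z$ plus the outputs of all master batches, and $\bar z$ differs from $z$ only on links. By induction over the selected pairs, the real state contains all open links of $\bar z$. At termination it therefore has no deficient cut.

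*The number of paid phases.* Let $F$ be the number of phases with a fair critical step. A threshold falls in a fair step with probability at most the quantity (5.5) divided by $B$. By (5.2), $\mathbb EF=\tilde O(1)$.

Rooted terminals stay rooted, because a discarded root is tied to a retained one. Apart from those at fair critical steps, each sampling of roots that takes effect in $Z$ roots a new terminal. So at most $\ell(2k+F)$ roots are ever created in paid phases, and at most that many are discarded.

Terminal weights lie in $[1/M,2M]$, so their product doubles $O(kL)$ times. By Lemmas 5.3 and 5.6, every paid phase roots a terminal, discards a root, doubles this product, or is counted by $F$. The number $P$ of paid phases thus satisfies
$$\mathbb EP=\tilde O(k).$$
The final weights $x^{\rm fin}$ satisfy $\mathbb E\,x^{\rm fin}(V)\le1+L\,\mathbb EP=\tilde O(k)$.

*The cost of paid phases.* By the stopping rule of the descent and Lemma 5.4, a paid phase costs $\tilde O(q)(h(z,z')+1)B$, plus $4B$ for each discarded root. By (5.1), the expected total is $\tilde O(qk)B$.

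*The meter cost of shared phases.* A master trial has expected meter cost at most $\mathbb E[X\mathbf 1_{X\le B}]\le\lambda B$. The test makes the phase paid with probability at least $\lambda$, so the expected sum of $\lambda$ over all phases is at most $\mathbb EP$. The expected total meter cost is therefore at most $\ell^2B\,\mathbb EP=\tilde O(k)B$.

*The ties of shared phases.* Condition again on the simulation. In a step of a master trial, the set $G_j$ is determined before the entries for that step are read, and $x(G_j)\ge j$. Hence the minimum of $\xi_a/x_a$ over $G_j$ exceeds $\ell/j$ with probability at most $e^{-\ell}$.

With high probability, every node $a$ ever chosen by a master trial therefore has a seed entry, belonging to some $j$, that satisfies
$$\xi_a\le\ell\,x_a^{\rm fin}/j .$$
For each $j$, the node $a$ has $O(\ell^2L^3j)$ entries in the master seeds. These entries are independent of $x^{\rm fin}$. So the expected number of nodes with such an entry is $\tilde O(\mathbb E\,x^{\rm fin}(V))=\tilde O(k)$.

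Each tie that is paid for costs at most $2B$. It merges two classes of the real state, each containing a chosen node or a node that has been a root. The number of these ties is thus at most the number of such nodes. Outside the unlikely event excluded above, their expected total cost is $\tilde O(k)B$.

Adding the three costs and applying Markov's inequality, we obtain with probability at least $1/2$ a feasible purchase of cost $\tilde O(qk)B=O(kM^\varepsilon)B$. □

## 6. Conclusion

We gave a randomized polynomial-time $O(\min\{\sqrt n,k\}\,m^\varepsilon)$-approximation, for every fixed $\varepsilon>0$, for the directed reverse maximum flow problem under the weighted sum-type Hamming distance. The ratio is independent of the capacities and of the target value. The bound $O(\sqrt n\,m^\varepsilon)$ also holds for separable nondecreasing costs of integral modifications.

The degree of the running time grows with $1/\varepsilon$, and we make no claim of practical efficiency. We do not know whether the exponent $1/2$ can be lowered, or whether randomization can be avoided.
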